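# Detecting the Jump Points of a Mixed Measure and Estimating Their Total Amplitude in Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—A random variable whose law is the sum of an $s$-Hölder density and at most $q$ point masses in $[0,1]$ is observed $n$ times with an additive error of known law. The positions and amplitudes of the masses are unknown, and no spacing is assumed. For $s\ge1$, ordinary smooth errors of order $\beta>1$ and $q\le n^\kappa$, we determine up to constant factors the smallest detectable total amplitude (for $\kappa<2/(4\beta+1)$) and the minimax rate for estimating it (for $\kappa<1/(2\beta+1)$). For Laplace errors, $s=2$ and $q\ge\log^2n$, these rates are $q^{3/2}(\log n)^{1/6}n^{-1/3}$ and $q^{5/3}n^{-1/3}/\log q$. The optimal test does not use $q$. For supersmooth errors of order $\gamma$ with a finite mean, and $q\le(\log n)^{1/\gamma}$, both rates are $(q(\log n)^{-1/\gamma})^{s+1}$.

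**Keywords**—deconvolution; mixed measure; jump points; minimax test; minimax rate

## I. INTRODUCTION

Let $X_1,\dots,X_n$ be independent with the mixed law

$$d\mu=f(x)\,dx+d\nu,\qquad \nu=\sum_{m=1}^q a_m\delta_{\lambda_m}. \tag{1}$$

We observe $Y_i=X_i+\varepsilon_i$, where the errors are i.i.d., independent of the $X_i$, and have a known density $h$.

Filali and Sabre [1] estimate $f$ and the amplitudes $a_m$ when $q$ and the jump points $\lambda_m$ are known, using the kernels of Stefanski and Carroll [2] and Fan [3]. They leave open the problem of testing whether jump points exist and of locating them. One atom at a known position is studied by van Es, Gugushvili and Spreij [4], with minimax rates in [5]. Lee et al. [6] give sieve estimators for finitely many atoms. Mynbaev, Martins-Filho and Brown [7] estimate the jump of an arbitrary law at a prescribed point. Panov and Ryabchenko [8] recover separated atoms at unknown positions from data without error.

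We let the positions be unknown and arbitrarily close, and we let $q$ grow with $n$. Close jumps cannot be told apart, so our object is the total amplitude $a(\mu)=\sum_m a_m$. We ask how large it must be to be detected, and how well it can be estimated. To our knowledge neither minimax rate was known. Put $A=2s+2\beta+1$, $\ell=\log n$ and

$$b_k=\Big(\frac{k^{2\beta}(\ell+\sqrt{k\ell})}{n}\Big)^{1/A},\qquad b_q^*=\Big(\frac{q^{2\beta+1}}{n\log^3(eq)}\Big)^{1/A},\qquad \rho_q=q\,b_1^{s+1}+b_q^{s+1}.$$

For $s\ge1$, $\beta>1$ and $q\le n^\kappa$, under the hypotheses of Section II, we prove the following rates.

| Problem | Minimax rate | Range |
|---|---|---|
| Testing $a(\mu)=0$ | $\rho_q$ | $\kappa<2/(4\beta+1)$ |
| Estimating $a(\mu)$ | $\rho_q+(b_q^*)^{s+1}$ | $\kappa<1/(2\beta+1)$ |
| Estimating $f$ uniformly on $[0,1]$ | $(b_q+b_q^*)^s$ | $\kappa<1/(2\beta+1)$ |

The difficulty is that a cluster of small jumps can imitate a bump of the density. Its roughness reveals that it is present well before its mass can be measured.

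Several tools come from earlier work. The test combines quadratic statistics, as in Butucea [9], with a multiscale scan, as in Schmidt-Hieber, Munk and Dümbgen [10]. Its lower bound uses the mixture method of Ingster and Suslina [11] and random quadrature rules in the sense of Haber [12]. The use of a Chebyshev polynomial of an exponential against one-sided outliers, and the resulting factor $\log^{-3/2}$, are due to Carpentier, Delattre, Roquain and Verzelen [13] in a Gaussian sequence model. Moment matching follows Lepski, Nemirovski and Spokoiny [14]. We apply it to the jump measures of two Poisson processes, and cancel their low frequencies with auxiliary atoms.

Section II treats detection and localization, Section III estimation, and Section IV supersmooth errors.

## II. TEST FOR THE EXISTENCE OF JUMP POINTS

Write $\Phi_g(t)=\int e^{itx}g(x)dx$, and likewise for measures. Fix $s\ge1$ and $L>0$, and let $J=\lceil s\rceil-1$. The Hölder norm of $f$ is the maximum of $\|f^{(j)}\|_\infty$, $j\le J$, and of the $(s-J)$-Hölder constant of $f^{(J)}$ on $\mathbb R$. Let $\mathcal M_q$ be the set of probability measures (1) with $f\ge0$ of Hölder norm at most $L$, $a_m\ge0$ and $\lambda_m\in[0,1]$. Only points with $a_m>0$ count as jump points, and $\mathcal M_0$ corresponds to $\nu=0$.

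In Sections II and III we assume, for some $\beta>1$:

a) $|\Phi_h(t)|\asymp(1+|t|)^{-\beta}$ on $\mathbb R$;

b) $\Phi_h$ is continuously differentiable and $|\Phi_h'(t)|\lesssim(1+|t|)^{-\beta}$.

By a), $h$ is bounded, and so is the density $p=\mu*h$ of the observations. Hypothesis b) is used only for lower bounds. Since $s\ge1$ and $\beta>1$,

$$(2\beta+\tfrac12)(s+1)>A. \tag{2}$$

Constants depend only on $s,L,h,\kappa$. The sample size is large, and $o(1)$ is uniform in $q$ and $\mu$. Procedures may be randomized. We fix an integer $R\ge\beta+s+3$.

**Theorem 1** *Assume a) and b). Let $0<\kappa<2/(4\beta+1)$ and $1\le q\le n^\kappa$.*

*1) There is a test, not depending on $q$, that rejects with probability at most $1/n$ for every $\mu\in\mathcal M_0$, and with probability at least $1-1/n$ for every $\mu\in\mathcal M_q$ with $a(\mu)>C\rho_q$.*

*2) There is a set $\hat S_q$, computed from the data, such that for every $\mu\in\mathcal M_q$, with probability at least $1-1/n$, each point of $\hat S_q$ is within $Cb_q$ of a jump point and $\nu(\mathbb R\setminus\hat S_q)\le C\rho_q$.*

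*3) For some $c>0$, every test of $\mathcal M_0$ against $\{\mu\in\mathcal M_q:a(\mu)\ge c\rho_q\}$ has maximal error probabilities whose sum is at least $1-o(1)$.*

### A. Kernel Estimates in a Window

For a smooth compactly supported $\psi$, put

$$W_\psi(y)=\frac1{2\pi}\int e^{-ity}\frac{\Phi_\psi(t)}{\Phi_h(-t)}dt,\qquad \hat\mu(\psi)=\frac1n\sum_{i=1}^nW_\psi(Y_i).$$

Then $E\hat\mu(\psi)=\mu(\psi)=\int\psi\,d\mu$.

**Lemma 1** *Let $0<r\le1$ and $\|\psi^{(m)}\|_2\le Nr^{-m}$ for $m\le R$. Then $\int W_\psi^2p\lesssim N^2r^{-2\beta}$ and, with probability at least $1-2e^{-z}$,*

$$|\hat\mu(\psi)-\mu(\psi)|\lesssim Nr^{-\beta}\Big(\sqrt{z/n}+\frac z{n\sqrt r}\Big).$$

*Proof:* Plancherel's identity gives $\|W_\psi\|_2\lesssim Nr^{-\beta}$ and $\|W_\psi'\|_2\lesssim Nr^{-\beta-1}$. Hence $\|W_\psi\|_\infty\lesssim Nr^{-\beta-1/2}$. Apply Bernstein's inequality. ∎

A *window* is an interval $I=[y-2b,y+2b]$ together with an integer $k$, its *level*. We call $b$ its *radius* and $I^\circ=[y-b,y+b]$ its *core*. We always have $k\lesssim n^\kappa$ and $b_k\le b\le1$. Put

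$$r=b/k,\qquad\sigma=n^{-1/2}r^{-\beta-1/2},\qquad H=nb^A/k^{2\beta}.$$

Then

$$\sigma^2H=kb^{2s},\qquad H\ge\ell+\sqrt{k\ell}. \tag{3}$$

Also $nr/k\ge(n/k^2)^{1-1/A}$ and $\kappa<2/5$, so $k+\ell\lesssim nr$.

Fix a smooth $\varphi\ge0$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\varphi(\cdot-j)=1$. For $|j|\le k$ let

$$\varphi_j(x)=r^{-1}\varphi\big((x-y)/r-j\big),\qquad\theta_j=\mu(\varphi_j),\qquad\hat\theta_j=\hat\mu(\varphi_j).$$

Polynomials fitted on a window have degree at most $J$. For such a polynomial $Q$, write $Q_j=\int\varphi_jQ$. If $P$ is the Taylor polynomial of $f$ at $y$, then

$$\theta_j=P_j+e_j+u_j,\qquad |e_j|\lesssim b^s,\qquad u_j=\nu(\varphi_j)\ge0. \tag{4}$$

By equivalence of norms on polynomials and a Riemann sum, there is $C_*\ge1$ such that, for all large $k$,

$$\sup_I|Q|\le\frac{C_*}{2k+1}\sum_j|Q_j|. \tag{5}$$

Fix an integer $k_0\ge8C_*^2$ such that (5) holds for $k\ge k_0$. All levels will be at least $k_0$. A window is *sparse* for $\nu$ if it contains at most $k/k_0$ jump points. The vector $u$ then has at most $2k/k_0$ nonzero coordinates.

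Let $|\cdot|$ be the Euclidean norm on $\mathbb R^{2k+1}$, and let $\Pi$ project onto the orthogonal complement of the vectors $(Q_j)$. By (5), a unit vector $(Q_j)$ has coordinates bounded by $C_*(2k+1)^{-1/2}$. Cauchy–Schwarz therefore gives

$$|v|\le2|\Pi v|\quad\text{if } v \text{ has at most }4k/k_0\text{ nonzero coordinates.} \tag{6}$$

Compute $\hat\theta'$ and $\hat\theta''$ from the two halves of the sample. We *reject* the window if

$$T_I=\langle\Pi\hat\theta',\Pi\hat\theta''\rangle>C_1kb^{2s}.$$

**Lemma 2** *Let $\xi=\hat\theta-\theta$. For $C_1$ large enough, the following hold together with probability at least $1-n^{-2}$.*

*1) $|\xi|\lesssim\sigma\sqrt{k+\ell}$ and $|\xi-\Pi\xi|\lesssim\sigma\sqrt\ell$.*

*2) If $I$ is rejected, it contains a jump point.*

*3) If $I$ is sparse and not rejected, then $|u|\lesssim\sqrt k\,b^s$ and $\nu(I^\circ)\lesssim b^{s+1}$.*

*Proof:* Lemma 1 applies to $\sum v_j\varphi_j$ with $N\asymp|v|r^{-1/2}$. For fixed $v$ and $z\lesssim k+\ell$, it gives $|\langle v,\xi\rangle|\lesssim\sigma|v|\sqrt z$ with probability at least $1-2e^{-z}$. Applying this to a $1/2$-net of the sphere, of size at most $5^{2k+1}$, and to an orthonormal basis of the polynomial vectors proves 1).

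The same bounds hold for the independent errors $\xi',\xi''$ of the two halves. Conditioning on $\xi'$ to bound $\langle\Pi\xi',\xi''\rangle$, and using (3), we get

$$\big|T_I-|\Pi\theta|^2\big|\le C\sigma\sqrt\ell\,|\Pi\theta|+C\sigma^2\sqrt{\ell(k+\ell)}\le\tfrac12|\Pi\theta|^2+C'kb^{2s}.$$

If $\nu(I)=0$, then $|\Pi\theta|^2\le|e|^2\lesssim kb^{2s}$, which proves 2). In case 3) the display gives $|\Pi\theta|\lesssim\sqrt k\,b^s$. The bound on $|u|$ follows from (4) and (6), and then $\nu(I^\circ)\le r\sum u_j\lesssim b^{s+1}$. ∎

### B. The Test and the Localization of the Jump Points

Fix an integer $N_0$ with $N_0^{2\beta/A}\ge8$, and use the levels $k=k_0N_0^i$, $i\ge0$. Suppose radii $b(k)\ge b_k$ are given for which $H$ is nondecreasing in $k$. Then $b(N_0k)\ge8b(k)$. At level $k$ we use the windows whose centres belong to $b(k)\mathbb Z$ and lie within $b(k)$ of $[0,1]$. There are fewer than $n$ windows of level $k\lesssim n^\kappa$.

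**Lemma 3** *Every finite nonempty set $S\subset[0,1]$ is covered by the cores of a family of windows $I$, with levels $k(I)\le k_0N_0\#S$, such that*

$$\#(S\cap I)\le k(I)/k_0,\qquad\sum_Ik(I)\lesssim\#S.$$

*Proof:* For $x\in S$, let $k$ be the least level at which $[x-3b(k),x+3b(k)]$ contains at most $k/k_0$ points of $S$. The window $I_x$ of this level with centre nearest to $x$ lies in that interval. Its core contains $B_x=[x-\frac38b(k),x+\frac38b(k)]$.

The interval $B_x$ contains at least $k/(k_0N_0)$ points of $S$. This follows from minimality if $k>k_0$, and from $x\in S$ if $k=k_0$. A minimal subfamily of the $B_x$ that covers $S$ covers no point more than twice. The corresponding windows have the required properties. ∎

*Proof of Theorem 1, parts 1) and 2):* Take $b(k)=b_k$. The test rejects $\mathcal M_0$ when some window of level at most $k_0N_0n^\kappa$ is rejected. Let $\hat S_q$ be the union of the rejected windows of level at most $k_0N_0q$.

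With probability at least $1-1/n$, Lemma 2 holds for all windows. Its part 2) gives the level of the test and the first property of $\hat S_q$.

The function $k\mapsto b_k^{s+1}/k$ is comparable to a sum of two powers of $k$. Each is maximal at an end of any interval, so

$$b_k^{s+1}\lesssim k\rho_q/q\qquad(1\le k\lesssim q). \tag{7}$$

Apply Lemma 3 to the jump points. A jump point outside $\hat S_q$ lies in the core of a covering window that is sparse and not rejected. By Lemma 2 and (7),

$$\nu(\mathbb R\setminus\hat S_q)\lesssim\sum_Ib_{k(I)}^{s+1}\lesssim\rho_q .$$

If $a(\mu)>C\rho_q$, the set $\hat S_q$ is therefore nonempty, and the test rejects. ∎

### C. The Lower Bound

Let $f_0$ be a Cauchy density with scale so large that its Hölder norm is at most $L/2$. If $d\mu\ge\frac14f_0\,dx$, then $\mu*h(y)\gtrsim(1+y^2)^{-1}$. Fix also a smooth $g$ supported in $(0,1)$, with $0\le g\le1$ and $g=1$ on $[\frac14,\frac34]$.

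Given $0<r<1$, put $\tau=n^{-1/2}r^{1/2-\beta}$. A *cell perturbation* $d_j$ is a signed measure on $[jr,(j+R)r]\cap[0,1]$ that annihilates all polynomials of degree less than $R$ and has total variation bounded by a fixed constant.

**Lemma 4** *If $D=\sum_jc_jd_j$, then $n\int(1+y^2)(D*h)^2dy\lesssim\tau^{-2}\sum_jc_j^2$.*

*Proof:* For $m=1$ and $m=R$, the $m$-fold primitive of $d_j$ is $O(r^{m-1})$ and vanishes outside $[jr,(j+R)r]$. These intervals have bounded overlap, so

$$\int|t|^{-2m}|\Phi_D(t)|^2dt\lesssim r^{2m-1}\sum_jc_j^2 .$$

Hölder's inequality extends this to $m=\beta$. By Plancherel's identity, a) and b), the integral in the lemma is at most a constant times $\|D\|_{-\beta}^2+\|xD\|_{-\beta}^2$, in Sobolev norms. Finally $\|xD\|_{-\beta}\lesssim\|D\|_{-\beta}$, because $x$ agrees near $[0,1]$ with a fixed smooth compactly supported function. ∎

**Lemma 5** *Let $\mu$ be a probability measure with $d\mu\ge\frac14f_0dx$. Take $M$ disjoint sets of $k$ indices, independent random cell perturbations $d_j$, and numbers $c_j$ with $c_j^2\le\tau^2H_0/k$. Choose one set $w$ uniformly, put $D=\sum_{j\in w}c_jd_j$, and suppose $\mu+D\ge0$. The divergence of the resulting mixture of sample laws from the sample law under $\mu$ satisfies*

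$$\chi^2\lesssim M^{-1/2}H_0e^{CH_0}.$$

*If $Ed_j=0$ for all $j$, then also $\chi^2\le M^{-1}e^{CH_0^2/k}$.*

*Proof:* Put $\langle D,D'\rangle=n\int(D*h)(D'*h)/p$. Let $D'$ be an independent copy of $D$ and $Z=\langle D,D'\rangle$. Then $1+\chi^2=E(1+Z/n)^n\le Ee^Z$. By Lemma 4, $\langle D',D'\rangle\lesssim H_0$ and $|Z|\lesssim H_0$.

Condition on $D'$ and set $v_w=\sum_{j\in w}c_j^2\sup\langle d_j,D'\rangle^2$, with the supremum over realizations of $d_j$. Lemma 4 holds for every choice of realizations, so by duality

$$\sum_wv_w\lesssim\frac{H_0}k\langle D',D'\rangle\lesssim\frac{H_0^2}k .$$

Since $|Z|\le\sqrt{kv_w}$, we get $E|Z|\lesssim M^{-1/2}H_0$. The first bound follows from $e^Z\le1+|Z|e^{|Z|}$. In the centred case Hoeffding's lemma gives $E(e^Z\mid D',w)\le e^{v_w/2}$. The second bound follows from $\sum_w(e^{v_w/2}-1)\le\exp(\sum_wv_w/2)$. ∎

*Proof of Theorem 1, part 3):* The null law is $f_0dx$. We use two alternatives, with a small constant $c$.

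*One cluster.* Suppose $q\ge4R$. Put $k=\lfloor q/R\rfloor$, $b=b_k$ and $r=b/k$. Let $B$ be the $R$-fold convolution of $1_{[0,1]}$, and let the $U_j$ be independent and uniform on $[0,1]$. Define

$$d_j=\sum_{m=0}^{R-1}B(U_j+m)\,\delta_{(j+U_j+m)r}-r^{-1}B(x/r-j)\,dx .$$

Clearly $Ed_j=0$. Since $\Phi_B$ has zeros of order $R$ on $2\pi\mathbb Z\setminus\{0\}$, Poisson's summation formula shows that $d_j$ annihilates polynomials of degree less than $R$.

Take $M\asymp1/b$ disjoint runs of $k$ consecutive indices, with cells inside $[0,1]$. Give the $i$-th index of each run the coefficient $c\,rb^sg(i/k)$. Then $f_0dx+D$ has at most $Rk\le q$ atoms, of total amplitude of order $cb^{s+1}$.

The density removed from $f_0$ is $\sum_jc_jr^{-1}B(x/r-j)$, whose maximum is of order $cb^s$. Differentiating this spline replaces its coefficients by their differences divided by $r$. Its $m$-th derivative is thus $O(cb^{s-m})$ for $m\le\lceil s\rceil$, and its Hölder norm is $O(c)$. Hence $f_0dx+D\in\mathcal M_q$.

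Lemma 5 applies with $H_0=c^2(\ell+\sqrt{k\ell})$, and $M$ exceeds a fixed positive power of $n$. Use the first bound if $k\le\ell$ and the second if $k>\ell$. For small $c$, both give $\chi^2=o(1)$. This proves the lower bound $b_q^{s+1}$.

*Isolated jumps.* It remains to treat the cases $q<4R$ and $qb_1^{s+1}\ge b_q^{s+1}$. In both, $\rho_q\asymp qb_1^{s+1}$, and $q\le\ell^C$ by (2).

Let $\psi$ be smooth and supported in $(0,1)$, with integral one and vanishing moments of orders $1,\dots,R-1$. Take $k=1$, $r=b_1$, $c_j=cr^{s+1}$ and

$$d_j=\delta_{jr}-r^{-1}\psi(x/r-j)\,dx.$$

Divide the cells into $q$ groups of $M\asymp1/(qr)$ cells, and perturb one uniformly chosen cell in each group. The bumps have disjoint supports. For small $c$ the resulting law belongs to $\mathcal M_q$, has density at least $f_0/2$, and has total amplitude $cqb_1^{s+1}$.

Add the perturbations one at a time, conditioning on the earlier ones. By the first bound of Lemma 5 with $H_0=2c^2\ell$, each step changes the mixture by at most $n^{-c'}$ in total variation. Since $qn^{-c'}=o(1)$, the proof is complete. ∎

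## III. ESTIMATION OF THE TOTAL AMPLITUDE OF THE JUMP POINTS

**Theorem 2** *Assume a) and b). Let $0<\kappa<1/(2\beta+1)$ and $1\le q\le n^\kappa$.*

*1) There are estimators $\hat a$ and $\hat f$, depending on $q$, such that for every $\mu\in\mathcal M_q$, with probability $1-o(1)$,*

$$|\hat a-a(\mu)|\le C\big(\rho_q+(b_q^*)^{s+1}\big),\qquad\sup_{[0,1]}|\hat f-f|\le C(b_q+b_q^*)^s .$$

*2) If $C$ is replaced by a small enough $c>0$, then for any estimators each of these two inequalities fails, for some $\mu\in\mathcal M_q$, with probability at least $\frac12-o(1)$.*

### A. Estimation of f in a Sparse Window

Let $K=\lceil c_0\log(eq)\rceil$, with $c_0$ small. Use the levels $k\le2k_0N_0q$, and choose the radii so that

$$H=\ell+\sqrt{k\ell}+\sqrt{kq}/K^3 .$$

By (2), the last term contributes an increasing power of $k$ to $b(k)^{s+1}/k$. Together with (7), this gives

$$b(k)^{s+1}\lesssim\frac kq\big(\rho_q+(b_q^*)^{s+1}\big). \tag{8}$$

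**Lemma 6** *There are estimates $\hat f_I$ such that, with probability $1-o(1)$,*

$$\sup_I|\hat f_I-f|\le Cb^s\quad\text{for every window } I \text{ sparse for }\nu, \tag{9}$$

*where $b$ is the radius of $I$.*

*Proof:* Work on the event where Lemma 2 holds for all windows, and let $I$ be sparse. It is enough to estimate $P$. We distinguish three cases, which are determined by the data and the level.

*Case 1: $I$ is not rejected.* Fit a polynomial $Q$ to $\hat\theta$ by least squares. Lemma 2 and (3) give

$$|(Q_j-P_j)_j|\le|e|+|u|+|\xi-\Pi\xi|\lesssim\sqrt k\,b^s,$$

and (5) concludes.

*Case 2: $I$ is rejected and $k\le H$.* Minimize $|\hat\theta-(Q_j)-u'|$ over polynomials $Q$ and vectors $u'$ with at most $2k/k_0$ nonzero coordinates. A minimizer $(\tilde P,u')$ satisfies

$$|(\tilde P_j-P_j)_j+u'-u|\le2|e+\xi|.$$

Applying $\Pi$ and (6) gives $|u'-u|\le4|e+\xi|$. Hence, by (5),

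$$\sup_I|\tilde P-P|\lesssim b^s+\sigma\sqrt{1+\ell/k}. \tag{10}$$

Since $k+\ell\le2H$, this is $O(b^s)$ by (3).

*Case 3: $I$ is rejected and $k>H$.* Now $q\gtrsim k>\ell$ and $k>q/K^6$. Since $k/K^3\lesssim H<k$, (3) gives

$$\sigma K^{-3/2}\lesssim b^s\le\sigma. \tag{11}$$

Inequality (10) still holds, and shows that $\tilde P$ is within $O(\sigma)$ of $P$. We refine it with the function used in [13],

$$G(x)=\mathsf T_K(2e^{-x}-1)=\sum_{l=0}^Kg_le^{-lx},$$

where $\mathsf T_K$ is the Chebyshev polynomial. We have $\sum|g_l|=\mathsf T_K(3)\le6^K$ and $|G|\le1$ on $[0,\infty)$. Since $\mathsf T_K(z)\ge1+K^2(z-1)$ for $z\ge1$, also

$$G(x)\ge-1+2K^2\max(-x,0)\qquad(x\in\mathbb R). \tag{12}$$

With $t=1/(\sigma\sqrt K)$, put

$$S(Q)=\frac1{2k+1}\sum_jG\big(t(\theta_j-Q_j)\big).$$

*Estimation of $S(Q)$.* Split the sample into five blocks. From one block take an independent Poisson number of observations, with mean $n'=n/10$. The block is too small with probability at most $e^{-cn}$, which we count as a failure, so we may compute as for a Poisson process. Define

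$$Z_j(z)=\prod_i\big(1-zW_{\varphi_j}(Y_i)/n'\big).$$

The product formula for a Poisson process gives

$$EZ_j(z)=e^{-z\theta_j},\qquad\operatorname{cov}\big(Z_j(z),Z_{j'}(z)\big)=e^{-z(\theta_j+\theta_{j'})}\big(e^{z^2\Sigma_{jj'}}-1\big),$$

where $\Sigma_{jj'}=\int W_{\varphi_j}W_{\varphi_{j'}}p/n'$. By Lemma 1, $\|\Sigma\|\lesssim\sigma^2$ in operator norm. This norm is submultiplicative for entrywise products, so the matrix $(e^{z^2\Sigma_{jj'}}-1)$ has norm at most $e^{Cz^2\sigma^2}$. Thus

$$\hat S(Q)=\frac1{2k+1}\sum_j\sum_{l=0}^Kg_le^{ltQ_j}Z_j(lt)$$

is unbiased for $S(Q)$. If $\sup_I|Q-P|\lesssim\sigma$, then $Q_j-\theta_j\le C\sigma$, because $u_j\ge0$. As $lt\sigma\le\sqrt K$, the variance of $\hat S(Q)$ is then at most $e^{CK}/k$.

Consider the grid of polynomials in $(x-y)/b$ with coefficients in $b^s\mathbb Z$, and fix a large constant $C_2$. By (11), the deterministic set of grid elements within $2C_2\sigma$ of $P$ on $I$ has size $O(K^C)$. Call the block *successful* if $|\hat S-S|\le1$ on this set. By Chebyshev's inequality and $k>q/K^6$, it fails with probability $O(e^{C'K}/q)$. The constant $C'$ does not depend on $c_0$, so this is $O(q^{-1/2})$ for small $c_0$.

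*Choice of the polynomial.* Among the grid elements within $C_2\sigma$ of $\tilde P$ that satisfy $\hat S(Q)\le2$, choose one maximizing $\sum_jQ_j$. Take $Q=0$ if there is none.

Suppose the block is successful. Some grid element $Q^0$ satisfies $P-Cb^s\le Q^0\le P-\max_j|e_j|$ on $I$. Then $S(Q^0)\le1$, so $Q^0$ is a candidate. The chosen $Q$ therefore satisfies

$$\frac1{2k+1}\sum_j(Q_j-P_j)\ge-Cb^s .$$

Moreover $S(Q)\le3$. By (12) and (11), the average of $(Q_j-\theta_j)_+$ is at most $2/(K^2t)\lesssim b^s$. Treating separately the indices with $u_j\ne0$, we obtain

$$\frac1{2k+1}\sum_j(Q_j-P_j)_+\le Cb^s+\frac1{k_0}\sup_I|Q-P| .$$

The identity $|x|=2x_+-x$, inequality (5) and $k_0\ge8C_*^2$ now give $\sup_I|Q-P|\lesssim b^s$.

Let $\hat f_I$ be the pointwise median of the five polynomials. It is accurate unless three blocks fail, which has probability $O(q^{-3/2})$. Every rejected window contains a jump point. The windows containing a jump point form a deterministic family of size $O(q\log(eq))$, and we take the union bound over this family only. It is $o(1)$, since Case 3 occurs only when $q\gtrsim\ell$. ∎

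### B. From the Density to the Total Amplitude

*Proof of Theorem 2, part 1):* At the highest level every window is sparse and the radius is of order $b_q+b_q^*$. These windows provide $\hat f$.

We claim that, with probability $1-o(1)$,

$$|\hat\mu(\psi)-\mu(\psi)|\le Cb^{s+1} \tag{13}$$

for every window $I$ and every smooth $\psi$ supported in $I$ with $\|\psi^{(m)}\|_\infty\le b^{-m}$ for $m\le R+3$.

Expand $\psi$ in a real Fourier series on $[y-3b,y+3b]$, and multiply by a rescaled fixed cutoff that is supported there and equals one on $I$. The coefficients of frequency $l\ge0$ are $O((1+l)^{-R-3})$. Apply Lemma 1 to each basis function times the cutoff, with $r=b$, $N\asymp b^{1/2}(1+l)^R$ and $z=4\ell(1+l)$. Its error is at most a constant times

$$(1+l)^{R+1}b^{1/2-\beta}\sqrt{\ell/n}\le(1+l)^{R+1}b^{s+1}.$$

A union bound and summation over $l$ prove (13).

Call $\mu'=f'dx+\nu'\in\mathcal M_q$ *compatible* if (9) and (13) hold with $\mu',f',\nu'$ in place of $\mu,f,\nu$. Let $\hat a$ be the supremum of $a(\mu')$ over compatible laws, or zero if there is none. The true law is compatible with probability $1-o(1)$. It remains to compare two compatible laws $\mu$ and $\mu'$.

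Apply Lemma 3 to the union $S$ of their jump points. The resulting distinct windows $I_1,I_2,\dots$ are sparse for both laws. Order them by nonincreasing radius $b(I_i)$. Let $\chi_i$ be rescaled copies of a fixed smooth cutoff with values in $[0,1]$, equal to one on $I_i^\circ$ and supported in $I_i$. Put

$$\psi_i=\chi_i\prod_{j<i}(1-\chi_j).$$

Then $\sum_i\psi_i=1$ on $S$. Windows of one level have bounded overlap, and the radii grow geometrically with the level. Hence $\sum_{j\le i}|\chi_j^{(m)}|\lesssim b(I_i)^{-m}$ for $m\ge1$. Leibniz's rule gives $\|\psi_i^{(m)}\|_\infty\lesssim b(I_i)^{-m}$. By (13) and (9),

$$|a(\mu)-a(\mu')|=\Big|\sum_i\Big((\mu-\mu')(\psi_i)-\int\psi_i(f-f')\Big)\Big|\lesssim\sum_ib(I_i)^{s+1}.$$

Since $\sum_ik(I_i)\lesssim q$, inequality (8) finishes the proof. ∎

### C. The Lower Bound

*Proof of Theorem 2, part 2):* The alternatives of Section II.C give the lower bound $\rho_q$ for $a(\mu)$. They also give $b_q^s$ for $f$, using the cluster if $q\ge4R$ and the isolated jumps otherwise. We may therefore assume $b_q^*>b_q$, which implies $q>\ell$. Put

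$$k=\Big\lfloor\frac q{R+2}\Big\rfloor,\qquad K=\lceil\log k\rceil,\qquad b=b_q^*,\qquad r=\frac bk,\qquad U=c\tau\sqrt K,$$

with $\tau=n^{-1/2}r^{1/2-\beta}$ and $c$ small.

*Two jump measures.* Markov's inequality states that a polynomial $Q$ of degree $K$ satisfies $|Q'(0)|\le2K^2\sup_{[0,1]}|Q|$. So in $C[0,1]$ the function $u$ is at distance at least $1/(2K^2)$ from the span of $u^2,\dots,u^K$. By Hahn–Banach, a signed measure of total variation at most one annihilates that span and has first moment $1/(2K^2)$.

Rescaling its negative and positive parts gives measures $\Lambda_0,\Lambda_1$ on $[0,U]$, of mass at most one, whose moments of orders $2,\dots,K$ agree. Their first moments are $m_0$ and $m_0+\Delta$, where

$$\Delta=\frac U{2K^2}\asymp c\,rb^s .$$

For $v\in[0,1]$ put $\Lambda_v=(1-v)\Lambda_0+v\Lambda_1$. Let $\omega_v$ be a Poisson process with intensity $g_b(x)dx\,\Lambda_v(du)$, where $g_b(x)=r^{-1}g(x/b)$.

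*The random laws.* Fix $R$ equally spaced nodes inside each cell $[jr,(j+1)r)$, $0\le j<k$. For $x$ in a cell, let $\pi_x$ put on its nodes the Lagrange interpolation weights at $x$. Then $d_x=\delta_x-\pi_x$ is a cell perturbation. Let $\Gamma$ put mass $C_3KU$ on every node. For a configuration $\omega$, define

$$\mu(\omega,v)=\big((1-\zeta)f_0+m_0g_b\big)dx+\Gamma+\sum_{(x,u)\in\omega}u\,d_x-(m_0+v\Delta)\int d_x\,g_b(x)\,dx .$$

Here $\zeta=m_0\int g_b+\Gamma(\mathbb R)$ makes the total mass one. We have $\zeta\lesssim K^3b^{s+1}=o(1)$, because $\kappa<1/(2\beta+1)$.

The continuous part has density $(1-\zeta)f_0-v\Delta g_b$. For small $c$, it is at least $f_0/4$ and has Hölder norm at most $L$. The discrete part has mass $\zeta+v\Delta\int g_b$. Between $v=0$ and $v=1$ these two targets differ by amounts of order $b^s$ and $b^{s+1}$, whatever $\omega$ is.

Call $\omega$ *good* if no cell contains more than $K$ of its points. For $C_3$ large, $\mu(\omega,v)$ is then a probability measure. If $\omega$ also has at most $2k$ points, this measure belongs to $\mathcal M_q$. Each cell has intensity at most one, so

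$$P(\text{some cell contains at least }K\text{ points})\le k/K!=O(k^{-3}), \tag{14}$$

and $P(\#\omega_v>2k)\le1/k$.

*Comparison of the mixtures.* Let $\Psi$ be a function of the sample with values in $[0,1]$. Put $F(\omega,v)=E_{\mu(\omega,v)}\Psi$ for good $\omega$, and $F=0$ otherwise. For good $\omega$, write $p=\mu(\omega,v)*h$ and expand

$$\int\Psi(y_1,\dots,y_n)\prod_{i=1}^n(p+u\,d_x*h)(y_i)\,dy=\sum_{m=0}^nF_m(x)u^m .$$

The coefficient $F_m(x)$ is the expectation under $p$ of $\Psi$ times the $m$-th elementary symmetric function of the independent centred variables $(d_x*h/p)(Y_i)$. Cauchy–Schwarz and Lemma 4 give

$$|F_m(x)|\le\frac{(C/\tau)^m}{\sqrt{m!}} .$$

Since $F_1(x)$ is linear in $d_x$, we also have $\partial_vF=-\Delta\int F_1(x)g_b(x)dx=O(k)$.

Differentiating the series that defines an expectation under a finite Poisson process gives the perturbation formula (see Last and Penrose [15, Ch. 19])

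$$\frac d{dv}EF(\omega_v,v)=E\Big[\partial_vF(\omega_v,v)+\iint\big(F(\omega_v+\delta_{(x,u)},v)-F(\omega_v,v)\big)g_b(x)\,dx\,(\Lambda_1-\Lambda_0)(du)\Big].$$

The bracket is always $O(k)$, so the event in (14) contributes $O(k^{-2})$. Off that event, the configuration stays good when a point is added, and the difference inside the integral equals $\sum_{m\ge1}F_m(x)u^m$. The term $m=1$ cancels $\partial_vF$. The terms $2\le m\le K$ vanish because the moments agree. For small $c$, the remaining terms are bounded by

$$2k\sum_{m>K}\frac{(Cc\sqrt K)^m}{\sqrt{m!}}\lesssim ke^{-3K}\le k^{-2}.$$

Hence $|EF(\omega_1,1)-EF(\omega_0,0)|\lesssim k^{-2}$ for every $\Psi$.

Condition $\omega_0$ and $\omega_1$ on being good with at most $2k$ points. We obtain two priors on $\mathcal M_q$ whose sample laws are at total variation distance $O(1/k)=o(1)$. Their total amplitudes differ by order $(b_q^*)^{s+1}$, and their densities by order $(b_q^*)^s$. The theorem follows. ∎

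## IV. SUPERSMOOTH ERRORS

We replace a) and b) by the following hypothesis, which covers Gaussian errors:

c) $E|\varepsilon|<\infty$ and $ce^{-C|t|^\gamma}\le|\Phi_h(t)|\le Ce^{-c|t|^\gamma}$ for some $\gamma>0$.

**Theorem 3** *Assume c). Let $T=(\log n)^{1/\gamma}$ and $1\le q\le T$. A test not depending on $q$ distinguishes $\mathcal M_0$ from $\{\mu\in\mathcal M_q:a(\mu)>C(q/T)^{s+1}\}$ with error probabilities $o(1)$. An estimator satisfies $|\hat a-a(\mu)|\le C(q/T)^{s+1}$ on $\mathcal M_q$ with probability $1-o(1)$. Neither is possible if $C$ is replaced by a small enough constant.*

*Proof:* 1) Take $T_1=c_1T$, with $c_1$ so small that $|\Phi_h|\ge n^{-1/4}$ on $[-T_1,T_1]$. Let $\Phi_n$ be the empirical characteristic function. Now call $\mu'$ compatible if

$$\int_{-T_1}^{T_1}|\Phi_n/\Phi_h-\Phi_{\mu'}|\,dt\le n^{-1/5}.$$

By Markov's inequality, the true law is compatible with probability $1-o(1)$. Reject when no element of $\mathcal M_0$ is compatible, and define $\hat a$ as in Section III.B. It suffices to compare two compatible laws $\mu,\mu'\in\mathcal M_q$. They satisfy $|(\mu-\mu')(\psi)|\le n^{-1/5}\|\psi\|_1$ whenever $\psi$ has spectrum in $[-T_1,T_1]$.

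Let $S$ be the union of their jump points. The space of $L^2$ functions with spectrum in $[-T_1/4,T_1/4]$ has a reproducing kernel equal to $T_1/(4\pi)$ on the diagonal. Take an orthonormal basis $(\phi_i)$ of the span of the kernels at the points of $S$, and put $v=(4\pi/T_1)\sum|\phi_i|^2$. Then $0\le v\le1$, $v=1$ on $S$, $\int v\lesssim q/T$, and $v$ has spectrum in $[-T_1/2,T_1/2]$.

Let $V$ be a real Schwartz function with $\Phi_V=1$ on $[-1,1]$ and $\Phi_V=0$ outside $[-2,2]$, and put $V_b=b^{-1}V(\cdot/b)$. Take $b=C_4q/T$ with $C_4$ large. The function $V_b(x-\cdot)(1-v)$ vanishes on $S$ and has spectrum in $[-T_1,T_1]$. Therefore, for all $x$,

$$|V_b*(f-f')(x)|\le\tfrac12\|f-f'\|_\infty+Cn^{-1/5}.$$

The bias of $V_b$ is $O(b^s)$, so $\|f-f'\|_\infty\lesssim b^s$. Consequently

$$|a(\mu)-a(\mu')|\le|(\mu-\mu')(v)|+\|f-f'\|_\infty\int v\lesssim(q/T)^{s+1}.$$

2) For the lower bound, let $r=1/(C_5T)$ with $C_5$ large, $b=(q+1)r$, and

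$$\nu=c\,rb^s\sum_{j=1}^qg(jr/b)\,\delta_{jr}.$$

Its mass $a$ is of order $cb^{s+1}$. By Poisson's summation formula, $|\Phi_\nu(t)|\lesssim cb^{s+1}(1+b|t|)^{-s-2}$ for $|t|\le2/r$. Thus $f_1=V_r*\nu$ has Hölder norm $O(c)$. The rapid decay of $V$ gives $|f_1|\lesssim cf_0$. For small $c$,

$$\big((1-a)f_0+f_1\big)dx\in\mathcal M_0,\qquad(1-a)f_0\,dx+\nu\in\mathcal M_q .$$

The difference $D$ of the two observed densities has no spectrum in $(-1/r,1/r)$. For large $C_5$, c) gives $\|D\|_2\le n^{-4}$ and $\int|yD(y)|dy\lesssim1$. Splitting the integral at $|y|=n^2$ gives $\|D\|_1\lesssim n^{-2}$. The two sample laws are therefore at total variation distance $O(1/n)$. ∎

## V. CONCLUSION

We have determined the minimax rates, logarithms included, for detecting unknown jump points and for estimating their total amplitude. Under c) the two problems are equally hard. Under a) and b) they separate as the number of jumps grows. When $q=\lfloor n^\kappa\rfloor$ with $1/(2\beta+1)\le\kappa<2/(4\beta+1)$, Theorem 1 detects a total amplitude that is a negative power of $n$. Yet Theorem 2, applied to the smaller classes contained in $\mathcal M_q$, shows that no estimator of it has a polynomial rate.

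The procedures use $h$, $s$ and $L$, and the constants are not sharp. The test of Theorem 1 is explicit, whereas $\hat a$ requires a search over compatible laws for which we give no fast algorithm. Errors with $\beta\le1$, densities with $s<1$, and adaptation to $s$ remain to be studied.
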